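# Universal Approximation with Softmax Attention: A Short Proof via Exponential Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Hu, Liu, Chen, Wu and Liu (2025): with linear transformations, (i) two attention layers, or (ii) one attention layer and a softmax, approximate every continuous sequence-to-sequence function on a compact domain. The key observation is that a small attention weight is nearly proportional to the exponential of its score. A fixed first layer copies the whole input into every token, with no error. Each head of the second layer then supplies one exponential, and sums of exponentials are dense because they include all polynomials in the variables $\mathrm e^{x}$. The proof needs no ReLU networks, hardmax limits or exceptional sets. It also gives more than the original statement: the error is uniform, and for sequences of length at least two all linear maps act token by token.

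## 1 Introduction

We revisit the universality of softmax attention without feed-forward layers. Hu et al. (2025, Theorem 3.3 and Corollary 3.3.1) prove it for two attention layers, and for one attention layer followed by a softmax. We prove both statements from three short lemmas and one inequality.

The existing attention-only proofs use softmax to *select* an interpolation point, a grid cell or a branch of a ReLU (Hu et al., 2025; Liu et al., 2025; Hu et al., 2026). Softmax never selects exactly. These proofs must therefore bound the attention that leaks to the wrong tokens and handle near-ties. With several layers, they must also carry the errors from one layer to the next.

We use softmax in the opposite regime, where the token of interest receives almost no attention. After rescaling, its weight is

$$
\frac{\mathrm e^{u}}{1+\tau \mathrm e^{u}}\;\longrightarrow\;\mathrm e^{u}\qquad(\tau\to0).
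$$

If $u=w^\top z$ and $w$ has nonnegative integer entries, the limit is a monomial in the variables $\mathrm e^{z_1},\mathrm e^{z_2},\dots$. So one head gives a monomial, and a multi-head layer gives a polynomial.

**Contributions.**

- **A Short Proof of Both Universality Statements.** One construction proves (i) and (ii) in every $L_p$ norm, $1\le p\le\infty$. The only outside fact is Weierstrass's polynomial approximation theorem, and we include its short proof.
- **A Smaller Architecture.** For sequence length at least two, we use no padding and no sequence-wise linear map. Hu et al. (2025) need separate proofs for uniform error (their Theorem D.1) and for token-wise maps (their Theorem G.1, with three layers). We obtain both at once with two layers.

**Roadmap of Theoretical Results.** Lemma 3.1 builds the first layer. Lemma 3.2 approximates the target by a sum of exponentials. Lemma 3.3 turns each exponential into a head. Theorems 3.1 and 3.2 combine them. The full proofs are in Appendix C.

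**Related Work.** Each ingredient has precedents. The exact copying in Lemma 3.1 follows an idea found in de Feo (2026), one neuron per head is an idea of Huben and Morris (2023), and the density of exponential sums is classical. Appendix A gives details and compares the proofs.

## 2 Preliminaries

**Notation.** The input is $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, and $\operatorname{vec}(X)\in\mathbb R^{dn}$ stacks its columns. We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$-th standard basis vector, and $1_n$ for the all-ones vector. The function $\exp$ acts entrywise. Softmax acts on each column by $\operatorname{Softmax}(s)_j=\mathrm e^{s_j}/\sum_l \mathrm e^{s_l}$. The norm $\|\cdot\|_\infty$ is the largest absolute entry.

Throughout, $\mathcal X\subset\mathbb R^{d\times n}$ is nonempty and compact, and $f:\mathcal X\to\mathbb R^{d\times n}$ is continuous. For a compactly supported target, $\mathcal X$ may be the support or, as in the proof of Hu et al. (2025), a cube containing it. We set $\|g\|_{L_\infty}=\sup_{X\in\mathcal X}\|g(X)\|_\infty$. For $1\le p<\infty$,

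$$
\|g\|_{L_p}:=\Big(\int_{\mathcal X}\sum_{r,i}|g(X)_{ri}|^p\,dX\Big)^{1/p}\le\big(dn\operatorname{vol}(\mathcal X)\big)^{1/p}\|g\|_{L_\infty}.\tag{2.1}
$$

**Attention Layer.** The model is that of Hu et al. (2025, Definition 2.1).

**Definition 2.1 (Attention Layer).** An $H$-head attention layer is a map

$$
\operatorname{Attn}(Z)=\sum_{h=1}^H W_V^{(h)}Z\,\operatorname{Softmax}\!\big((W_K^{(h)}Z)^\top W_Q^{(h)}Z\big)\,W_O^{(h)},
$$

with weight matrices of any compatible sizes. We take $W_O^{(h)}=I$ unless we say otherwise.

For a fixed matrix $B$, the map $B\operatorname{Attn}(\cdot)$ is again an $H$-head layer, with value matrices $BW_V^{(h)}$.

**Linear Transformations.** As in Hu et al. (2025), these are maps $X\mapsto LXR+C$. Such a map is *token-wise* if $R=I$. Our input map is the token-wise positional encoding from the proof of their Theorem 3.2:

$$
A_1(X):=\begin{bmatrix}X\\ I_n\end{bmatrix}.\tag{2.2}
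$$

## 3 Main Theory

We construct the first layer in Section 3.1 and the second in Section 3.2. Section 3.3 states the universality theorems.

### 3.1 One Attention Layer Copies the Sequence into Every Token

Put $D:=dn+n$ and

$$
Z(X):=\begin{bmatrix}\operatorname{vec}(X)\,1_n^\top\\ I_n\end{bmatrix}\in\mathbb R^{D\times n}.
$$

Its $i$-th column $z_i(X)=(\operatorname{vec}(X),e_i)$ records the whole input and the position $i$.

**Lemma 3.1 (Exact Copying).** There is an $(n+1)$-head attention layer $\operatorname{Attn}^{(1)}$ such that $\operatorname{Attn}^{(1)}\circ A_1(X)=Z(X)$ for all $X\in\mathbb R^{d\times n}$.

*Proof Sketch.* We use $n$ heads to take $n$ linearly independent averages of the tokens, and these averages determine $X$. One more head keeps the positions. Appendix C.1 gives the weights.

### 3.2 Attention Heads as Exponentials

Each column of $f(X)$ is now a function of the single token $z_i(X)$. We approximate this function by exponentials.

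**Lemma 3.2 (Exponential Sums Are Dense).** For every $\epsilon>0$ there are $v_1,\dots,v_N\in\mathbb R^d$ and $w_1,\dots,w_N\in\mathbb R^D$ such that

$$
\Big\|f(X)_{:,i}-\sum_{k=1}^N v_k\,\mathrm e^{w_k^\top z_i(X)}\Big\|_\infty\le\epsilon\qquad\text{for all }X\in\mathcal X,\ i\in[n].
$$

*Proof Sketch.* Approximate $f(X)_{:,i}$ by a polynomial in the entries of $\exp(z_i(X))$. Appendix C.2 gives the details.

**Lemma 3.3 (One Head per Exponential).** Let $n\ge2$, $v\in\mathbb R^d$, $w\in\mathbb R^D$ and $\tau>0$. There is a single head whose output on $Z(X)$ has $i$-th column

$$
v\,\frac{\mathrm e^{w^\top z_i(X)}}{1+\tau\,\mathrm e^{w^\top z_i(X)}}\qquad\text{for all }X\in\mathbb R^{d\times n},\ i\in[n].
$$

*Proof Sketch.* Only the first token has a nonzero key and value. The other tokens absorb the remaining attention. Appendix C.3 gives the weights.

### 3.3 Sequence-to-Sequence Universal Approximation

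The next two statements contain Theorem 3.3 and Corollary 3.3.1 of Hu et al. (2025).

**Theorem 3.1 (Two Attention Layers).** Let $d,n\ge1$, let $f:\mathcal X\to\mathbb R^{d\times n}$ be continuous on a compact set $\mathcal X\subset\mathbb R^{d\times n}$, and let $1\le p\le\infty$ and $\epsilon>0$. There are multi-head attention layers $\operatorname{Attn}^{(1)},\operatorname{Attn}^{(2)}$ and linear transformations $A_1,A_2$ such that

$$
\big\|f-\operatorname{Attn}^{(2)}\circ A_2\circ\operatorname{Attn}^{(1)}\circ A_1\big\|_{L_p}\le\epsilon .
$$

Moreover, $A_2$ is the identity, and $A_1$ and $\operatorname{Attn}^{(1)}$ depend only on $d$ and $n$. If $n\ge2$, then $A_1$ is the map (2.2) and every $W_O$ is the identity.

**Theorem 3.2 (One Attention Layer and a Softmax).** Under the same hypotheses, there are an $(n+1)$-head attention layer $\operatorname{Attn}$ and token-wise linear transformations $A_1,A_2$ such that

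$$
\big\|f-A_2\circ\operatorname{Softmax}\circ\operatorname{Attn}\circ A_1\big\|_{L_p}\le\epsilon .
$$

With more heads and general $W_O$, the bound also holds in the format of Hu et al. (2025). There, $\operatorname{Attn}$ outputs a single row, the softmax acts along that row, and $A_2=\sum_{r,i}A_2^{ri}$ has one linear map per output entry.

*Proof Sketch.* For Theorem 3.1, use one head from Lemma 3.3 for each term in Lemma 3.2. For Theorem 3.2, feed all the exponents and the constant $-\ln\tau$ into one softmax. In both cases every term is divided by $1+O(\tau)$, and we take $\tau$ small. Appendix C.4 contains both proofs.

## 4 Discussion and Conclusion

Attention is universal for two reasons. Its averages move information between tokens without loss, and its exponentials are closed under multiplication. Since the first layer is exact, no error passes between layers.

**Connecting to Practical Attention.** For $n\ge2$, the network of Theorem 3.1 is a one-hot positional encoding followed by two ordinary attention layers on the original $n$ tokens. In this token-wise model, one layer is not enough in general (Proposition B.1).

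**Limitations.** The value matrices grow like $1/\tau$, and the polynomial may involve heavy cancellation, so we make no claim about numerical stability. We prove the universality theorem only. The truncated-linear-model and in-context results of Hu et al. (2025) are separate statements, which we neither use nor reprove.

# Supplementary Material

## A Related Work

**Universal Approximation by Attention Alone.** The universality theorems of Yun et al. (2020) and Kajitsuka and Sato (2024) rely on feed-forward layers. The following works obtain the approximation from softmax itself.

- Hu et al. (2025) approximate hardmax by softmax, and truncated linear functions by selecting interpolation points. They assemble these into bump functions on a grid, and then select the largest bump outside an exceptional set. Their Theorems D.1 and G.1 also invoke the universality of ReLU networks.
- Liu et al. (2025) obtain uniform approximation with a single head, preceded by a token-mixing map $X\mapsto\sum_jP_jXQ_j+R$. They encode a grid as a max-affine partition and make the attention concentrate near the cell of the input.
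- Shi and Liao (2026) express the same kind of localization as a softmax partition of unity, and prove rates for scalar Hölder targets. Their number of tokens grows with the accuracy, and a ReLU layer repairs errors left by the first attention layer.
- Hu et al. (2026) simulate each ReLU layer by three attention layers, and then import ReLU approximation theorems.

Each of these routes needs an estimate showing that softmax concentrates. Ours computes every attention matrix in closed form. Beyond polynomial approximation, its only estimate is $0\le1-\frac1{1+t}\le t$ for $t\ge0$.

**Sources of the Ingredients.**

- de Feo (2026) recovers the input exactly by inverting a mixing matrix formed from the heads, and treats the position as an extra input to one shared network. Lemmas 3.1 and 3.2 use these two devices. In that work, feed-forward layers supply the nonlinearity and classical neural network theorems supply density.
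- Huben and Morris (2023) implement one neuron by one masked head of internal dimension one, for activations such as SiLU. Lemma 3.3 is an unmasked variant of this idea.
- Scores that depend only on position, and a zero-valued token that absorbs spare attention, appear in Hu et al. (2025, Lemma G.1).
- The density of exponential sums is classical; see Diaconis and Shahshahani (1984) and Cotter (1990). Furuya et al. (2024) apply the Stone–Weierstrass theorem to Transformers with feed-forward layers. The proof in Appendix B.1 is Bernstein's (1912), with a nearest-point map added.

Our contribution is to join these ingredients through the small-weight regime of softmax. This removes both the concentration analysis and the appeal to neural network universality.

## B Additional Theoretical Results

### B.1 Polynomial Approximation

**Lemma B.1 (Weierstrass).** Let $\mathcal T\subset\mathbb R^D$ be nonempty and compact, let $F:\mathcal T\to\mathbb R^d$ be continuous, and let $\epsilon>0$. There is a polynomial map $G$ with $\|F(t)-G(t)\|_\infty\le\epsilon$ for all $t\in\mathcal T$.

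*Proof.* After an affine change of variables, $\mathcal T\subset[0,1]^D$. Since $F$ is bounded and uniformly continuous, there is $C>0$ such that

$$
\|F(s)-F(t)\|_\infty\le\epsilon/2+C\|s-t\|_2^2\qquad(s,t\in\mathcal T).
$$

Let $\rho(y)$ be a point of $\mathcal T$ nearest to $y$, so that $\|\rho(y)-t\|_2\le2\|y-t\|_2$ for $t\in\mathcal T$. Let $Y$ have independent coordinates with $mY_a\sim\operatorname{Binomial}(m,t_a)$. Then $G(t):=\mathbb E\,F(\rho(Y))$ is a polynomial in $t$, and $\mathbb E\|Y-t\|_2^2\le D/(4m)$. Hence $\|G(t)-F(t)\|_\infty\le\epsilon/2+CD/m$ on $\mathcal T$. Take an integer $m\ge2CD/\epsilon$. ∎

### B.2 One Token-Wise Layer Does Not Suffice

This result is not used in any other proof. It shows that the depth in Theorem 3.1 is minimal for token-wise maps.

**Proposition B.1.** Let $d\ge2$, $n\ge3$ and $\mathcal X=[0,1]^{d\times n}$, and suppose $f(X)_{11}=X_{12}^2X_{23}^2$. There is $c>0$ such that $\|f-\operatorname{Attn}\circ A\|_{L_1}\ge c$ for every token-wise $A$ and every attention layer with all $W_O=I$.

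*Proof.* Write $\partial_{rj}=\partial/\partial X_{rj}$ and $\Lambda=\partial_{12}\partial_{23}-\partial_{22}\partial_{13}$. Let $g$ be the $(1,1)$ entry of $\operatorname{Attn}\circ A$, and fix all tokens except $x_2$ and $x_3$.

In a given head, the first query is then fixed, so token $j$ has score $a^\top x_j+b_j$ with a common vector $a$. Thus $g$ is a sum of products $\ell\phi$, where $\ell$ is affine and $\phi$ is a smooth function of $(a^\top x_2,a^\top x_3)$. The chain rule gives $\Lambda\phi=0$. So $\Lambda(\ell\phi)$ is a constant-coefficient combination of first derivatives of $\phi$, and $\Lambda^2(\ell\phi)=0$. Hence $\Lambda^2g=0$ everywhere, while $\Lambda^2f_{11}=4$.

Fix a smooth $\psi$ supported in the interior of $\mathcal X$ with $\int\psi=1$. Integration by parts gives $\int(f_{11}-g)\,\Lambda^2\psi=4$. So $c=4/\sup|\Lambda^2\psi|$ works. ∎

## C Proofs of Main Text

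### C.1 Proof of Lemma 3.1

The matrix

$$
P:=\operatorname{Softmax}(I_n)=\frac{(\mathrm e-1)I_n+1_n1_n^\top}{\mathrm e+n-1}
$$

is positive definite, hence invertible. So $X$ is a linear function of the columns of $XP$. That is, there are fixed matrices $L_j\in\mathbb R^{dn\times d}$ with $\operatorname{vec}(X)=\sum_{j=1}^nL_jXPe_j$.

On the input $A_1(X)$, the weights $W_K=[0_{n\times d},I_n]$ and $W_Q=[0_{n\times d},S]$ produce any prescribed score matrix $S\in\mathbb R^{n\times n}$. We choose the following heads.

- For $j\in[n]$, take $S=e_j1_n^\top$ and $W_V=\begin{bmatrix}L_j&0\\0&0_{n\times n}\end{bmatrix}$. The attention matrix is $Pe_j1_n^\top$, so the output is $\begin{bmatrix}L_jXPe_j1_n^\top\\0\end{bmatrix}$.
- For the last head, take $S=I_n$ and $W_V=\begin{bmatrix}0_{dn\times d}&0\\0&P^{-1}\end{bmatrix}$. The attention matrix is $P$, so the output is $\begin{bmatrix}0\\I_n\end{bmatrix}$.

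These outputs sum to $Z(X)$. ∎

### C.2 Proof of Lemma 3.2

The map $(X,i)\mapsto\exp(z_i(X))$ is continuous and injective on the compact space $\mathcal X\times[n]$. It is therefore a homeomorphism onto a compact set $\mathcal T\subset\mathbb R^D$. So $F(\exp(z_i(X))):=f(X)_{:,i}$ defines a continuous map $F:\mathcal T\to\mathbb R^d$.

By Lemma B.1, $F$ is uniformly within $\epsilon$ of a polynomial $\sum_{k=1}^Nv_k\prod_{a=1}^Dt_a^{(w_k)_a}$. At $t=\exp(z_i(X))$, its $k$-th monomial equals $\mathrm e^{w_k^\top z_i(X)}$. ∎

### C.3 Proof of Lemma 3.3

Take

$$
W_K=[0_{1\times dn},e_1^\top],\qquad W_V=\tau^{-1}v\,W_K,\qquad W_Q=w^\top+\ln\big((n-1)\tau\big)\,[0_{1\times dn},1_n^\top].
$$

The first token has key $1$ and value $v/\tau$. The other $n-1$ tokens have key $0$ and value $0$. The $i$-th query is $q_i=w^\top z_i(X)+\ln((n-1)\tau)$. So the $i$-th output column is

$$
\frac v\tau\cdot\frac{\mathrm e^{q_i}}{\mathrm e^{q_i}+n-1}=v\,\frac{\mathrm e^{w^\top z_i(X)}}{1+\tau\,\mathrm e^{w^\top z_i(X)}}.\qquad∎
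$$

### C.4 Proofs of Theorems 3.1 and 3.2

By (2.1), it suffices to treat $p=\infty$. Take $\operatorname{Attn}^{(1)}$ from Lemma 3.1, and take $v_k,w_k$ from Lemma 3.2 with accuracy $\epsilon/2$. Put

$$
u_{ki}:=w_k^\top z_i(X),\qquad M:=\max_{X\in\mathcal X}\sum_{k,i}\mathrm e^{u_{ki}} .
$$

Choose $\tau>0$ with $\tau M^2\max_k\|v_k\|_\infty\le\epsilon/2$. Each network $\Phi$ below satisfies, on $\mathcal X$,

$$
\Phi(X)_{:,i}=\sum_{k=1}^Nv_k\,\frac{\mathrm e^{u_{ki}}}{1+\tau s_{ki}}\qquad\text{with }0\le s_{ki}\le M.\tag{C.1}
$$

Since $0\le1-\frac1{1+\tau s_{ki}}\le\tau M$, this column is within $\epsilon/2$ of $\sum_kv_k\mathrm e^{u_{ki}}$. So (C.1) implies $\|f-\Phi\|_{L_\infty}\le\epsilon$.

**Proof of Theorem 3.1.** For $n\ge2$, let $A_2$ be the identity, and let $\operatorname{Attn}^{(2)}$ consist of the heads of Lemma 3.3 for $(v_k,w_k)$, $k\in[N]$. Then (C.1) holds with $s_{ki}=\mathrm e^{u_{ki}}$.

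For $n=1$, apply the case $n=2$ to the function $[x,0]\mapsto[f(x),0]$. Include the padding $x\mapsto x\,[1,0]$ in $A_1$, and keep the first output column by taking $W_O=e_1\in\mathbb R^{2\times1}$ in the second layer. ∎

**Proof of Theorem 3.2.** Let $B$ have rows $w_1^\top,\dots,w_N^\top$ and $-(\ln\tau)[0_{1\times dn},1_n^\top]$. Set

$$
\operatorname{Attn}:=B\operatorname{Attn}^{(1)},\qquad A_2(Y):=\tau^{-1}[v_1,\dots,v_N,0]\,Y .
$$

The $i$-th column of $\operatorname{Attn}\circ A_1(X)=BZ(X)$ is $(u_{1i},\dots,u_{Ni},-\ln\tau)$. For $k\le N$, its softmax has $k$-th entry $\tau\mathrm e^{u_{ki}}/(1+\tau\sum_l\mathrm e^{u_{li}})$. So (C.1) holds with $s_{ki}=\sum_l\mathrm e^{u_{li}}$.

For the single-row format, note that the layer $e_k^\top B\operatorname{Attn}^{(1)}$ with $W_O=e_ie_c^\top\in\mathbb R^{n\times(Nn+1)}$ writes entry $(k,i)$ of $BZ(X)$ into position $c$ of a row. A sum of such layers is an attention layer. We may therefore list all the $u_{ki}$ and one copy of $-\ln\tau$ in one row. Let $y$ be the softmax of this row, and let $y_{ki}$ be its entry at the position of $u_{ki}$. Set

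$$
A_2^{ri}(y):=\tau^{-1}\Big(\sum_k(v_k)_r\,y_{ki}\Big)e_re_i^\top\qquad(r\in[d],\ i\in[n]).
$$

Then $\sum_{r,i}A_2^{ri}(y)$ satisfies (C.1) with $s_{ki}=\sum_{l,j}\mathrm e^{u_{lj}}$. ∎
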